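# On the Infinite-Width Limit of Neural Networks on Arbitrarily Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-width limits of graph neural networks are derived for a fixed graph, although the graphs met in practice have far more nodes than the network has channels. We show that the width needed to reach these limits does not depend on the graph. The first main result concerns feature learning. For a deep network with smooth activations and normalized aggregation, trained for a fixed number of full-batch steps in the maximal update parametrization, the outputs, loss and kernels at width $n$ have bias $O(1/n)$ and fluctuations $O(1/\sqrt n)$. The constants are independent of the number of nodes, their degrees, the number of labels and the input dimension, and both rates are optimal. The result extends to convolutions at any resolution and to attention with capped logits at any context length. The second main result concerns ReLU networks in the kernel regime. For any nonnegative aggregation weights, the empirical tangent kernel is within relative error $O(1/\sqrt n)$ of the graph neural tangent kernel, and training follows that kernel at a width independent of the graph. The proof of the first result avoids Gaussian conditioning. It treats a network of width $n$ as a pruned network of width $2n$ and restores the missing weights continuously.

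## 1 INTRODUCTION

How wide must a neural network be before its infinite-width limit describes it? Two such limits are in common use. In the kernel regime, training reduces to gradient descent with the neural tangent kernel (NTK) (Jacot et al., 2018), whose version for message passing is the graph NTK (Du et al., 2019). In the maximal update parametrization (μP), the hidden features move during training (Yang and Hu, 2021). This second limit is the basis for tuning hyperparameters on a narrow model and reusing them on a wide one (Yang et al., 2022).

For general architectures, both limits are justified by the Master Theorem of Tensor Programs (Yang, 2020; Yang and Hu, 2021). That theorem fixes the computation, and hence the graph, before the width grows. Practice takes the opposite order. A graph with millions of nodes is processed with a few hundred channels, and a Transformer may read many more tokens than it has hidden units.

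The standard proof breaks down in this regime. It conditions a weight matrix on its products with the vectors seen so far, and uses the Gaussian randomness left on their orthogonal complement. A graph network multiplies the same $n\times n$ matrix by one vector per node. Once those vectors span $\mathbb R^n$, a single forward pass determines the matrix and no randomness is left. Nor can one restrict attention to a small neighborhood, since one node may aggregate over the whole graph. We therefore ask:

> *Does the width required by infinite-width theory grow with the size of the graph?*

We prove that it does not, in either regime. Our contributions are the following.

- **Feature-learning limit.** Theorem 3.1 bounds the bias of a trained network by $C/n$ and its fluctuations by $C/\sqrt n$, with one constant for all graphs. It follows from a quantitative Master Theorem (Theorem 4.2) whose constants depend on the *depth* of a computation and not on its *size*. Proposition 3.4 shows that both rates are optimal. It also shows that the normalization of the aggregation cannot be relaxed to a spectral norm bound.

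- **Kernel limit.** Theorem 3.5 treats ReLU networks with arbitrary nonnegative aggregation, which includes sums, means and the symmetric normalization of Kipf and Welling (2017). It gives the optimal rate $1/\sqrt n$ for the graph NTK and an equivalence between network training and kernel training. No factor depends on the graph, not even a logarithm.

### 1.1 Related Work

**Tangent Kernels at Finite Width.** Daniely et al. (2016) proved concentration of the forward kernel, and Arora et al. (2019) proved concentration of the NTK of fully connected ReLU networks by Gaussian conditioning. Terjék and González-Sánchez (2025) obtained finite-width bounds for multilayer perceptrons without assuming gradient independence. Like them and Jacot et al. (2018), we analyze the ReLU kernel by a recursion over the layers. Yang and Wang (2023) showed that random pruning followed by rescaling preserves the limiting NTK. We use their device of reading a mask-weighted sum as the output of a *pseudo-network* with frozen gates.

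**Graph Neural Tangent Kernels.** Du et al. (2019) derived the graph NTK, and the results of Yang (2020) justify it on a fixed graph. Qin et al. (2023) proved an equivalence with training for one hidden layer, at a width polynomial in the number of nodes. Krishnagopal and Ruiz (2023) studied the limiting kernel along sequences of growing graphs.

**Feature Learning at Finite Width.** For one hidden layer, mean-field bounds that do not depend on the sample size are known (Mei et al., 2019), but these networks contain no $n\times n$ Gaussian matrix. For deep networks, corrections of order $1/n$ were predicted by Dyer and Gur-Ari (2020) and Bordelon and Pehlevan (2023). Hanin (2022) established them at initialization for fully connected networks. A recent preprint (arXiv:2612.28452) couples dense networks to their μP limit for a fixed horizon and fixed training batches. Vyas et al. (2023) observed consistency across widths on datasets much larger than the width.

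The closest work in technique is Golikov and Yang (2022). For a fixed program, they interpolate between two weight distributions at the same width. They bound moments of derivatives with respect to the weights, and they use the fact that backpropagation through a program is again a program. We need versions of both steps that are uniform in the size of the program. Our interpolation is between two *widths*, as in the comparison of spin glasses of different sizes by Guerra and Toninelli (2002), and this is what produces a rate of convergence to the limit.

## 2 PRELIMINARIES

**Notations.** Vectors and matrices are bold, and $\odot$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The average of the coordinates of $\mathbf y$ is $\langle\mathbf y\rangle$. A function is *polynomially smooth* if it is infinitely differentiable and it and each of its partial derivatives grow at most polynomially. Examples are tanh, GELU, softplus, and the squared and logistic losses.

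### 2.1 Problem Formulation

Each node $u\in[N]$ has a feature vector $\mathbf x_u\in\mathbb R^d$ and a label $Y_u\in[-1,1]$. The graph enters through aggregation matrices $\mathbf A^{(0)},\dots,\mathbf A^{(L)}\in\mathbb R^{N\times N}$. Starting from $\mathbf g^{(0)}_u=\mathbf x_u$, a network with $L$ hidden layers of width $n$ computes

$$
\bar{\mathbf g}^{(h)}_u=\sum_v A^{(h)}_{uv}\mathbf g^{(h)}_v,\qquad
\mathbf z^{(h)}_u=\mathbf W^{(h)}\bar{\mathbf g}^{(h-1)}_u,\qquad
\mathbf g^{(h)}_u=\frac{\sigma(\mathbf z^{(h)}_u)}{\sqrt n},\qquad
f_u=\mathbf a^\top\bar{\mathbf g}^{(L)}_u .
$$

The entries of $\boldsymbol\theta=(\mathbf W^{(1)},\dots,\mathbf W^{(L)},\mathbf a)$ are initially independent standard Gaussians. A dataset of several graphs is represented by their disjoint union, and graph-level pooling by a row of $\mathbf A^{(L)}$. The empirical feature kernels and tangent kernel are

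$$
\hat\Lambda^{(h)}_{uv}=(\bar{\mathbf g}^{(h)}_u)^\top\bar{\mathbf g}^{(h)}_v,\qquad
\hat\Theta_{uv}=(\nabla_{\boldsymbol\theta}f_u)^\top\nabla_{\boldsymbol\theta}f_v .
$$

Let $\boldsymbol\pi$ be a probability vector on the nodes, for instance the uniform distribution on the training set. In the *feature-learning regime*, the output is $F_u=f_u/\sqrt n$ and training is

$$
\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta n\nabla\mathcal L(\boldsymbol\theta_k),\qquad
\mathcal L=\sum_u\pi_u\,\ell(F_u,Y_u). \tag{1}
$$

This is full-batch gradient descent in μP.

In the *kernel regime*, the output is $f_u$ and the step size is $\eta$. The graph NTK is $\boldsymbol\Theta=\boldsymbol\Theta^{(L)}$, where $\boldsymbol\Theta^{(0)}=\boldsymbol\Lambda^{(0)}=\hat{\boldsymbol\Lambda}^{(0)}$ and, with $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\boldsymbol\Lambda^{(h-1)})$,

$$
\begin{aligned}
\boldsymbol\Lambda^{(h)}&=\mathbf A^{(h)}\,\mathbb E[\sigma(\boldsymbol\zeta)\sigma(\boldsymbol\zeta)^\top]\,\mathbf A^{(h)\top},\\
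\boldsymbol\Theta^{(h)}&=\boldsymbol\Lambda^{(h)}+\mathbf A^{(h)}\Big(\mathbb E[\dot\sigma(\boldsymbol\zeta)\dot\sigma(\boldsymbol\zeta)^\top]\odot\boldsymbol\Theta^{(h-1)}\Big)\mathbf A^{(h)\top}.
\end{aligned}\tag{2}
$$

By ReLU we mean $\sigma(z)=\sqrt2\max(z,0)$. Its gradients are computed by backpropagation with $\dot\sigma(0)=0$.

## 3 MAIN RESULTS

**Feature-Learning Limit.** On a fixed graph, each quantity $Q_n$ below converges to a deterministic limit $Q_\infty$, which Tensor Programs compute. Our first theorem gives a rate that is uniform over all graphs.

**Theorem 3.1 (Feature learning on graphs of any size).** *Let $\sigma$ and $\ell$ be polynomially smooth. Suppose that $0\le\eta\le B$, and that $\|\mathbf x_u\|\le1$ and $\sum_v|A^{(h)}_{uv}|\le B$ for all $u,h$. Let $Q_n$ be any of $F_u$, $\mathcal L$, $\hat\Lambda^{(h)}_{uv}$ and $\hat\Theta_{uv}$ after $T$ steps of (1) at width $n$. Then for all $n\ge1$ and $p\ge2$,*

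$$
|\mathbb EQ_n-Q_\infty|\le\frac Cn,\qquad \|Q_n-Q_\infty\|_{L^p}\le\frac{C_p}{\sqrt n}.
$$

*The constant $C$ depends only on $L,T,B,\sigma,\ell$, and $C_p$ depends on these and on $p$.*

No Gram matrix is assumed to be nonsingular. The case $\mathbf A^{(h)}=\mathbf I$ is a multilayer perceptron trained on $N$ examples, so the rate is also uniform in the size of a dataset.

**Remark 3.2.** The theorem remains true with residual connections, layer normalization, convolutions with a bounded number of taps, and softmax attention with capped logits. The constants do not depend on the number of pixels or tokens. Appendix A.5 specifies these layers and verifies the claim.

One consequence is a guarantee for transferring the learning rate across widths.

**Corollary 3.3.** *In the setting of Theorem 3.1, let $\mathcal R_n(\eta)=\mathbb E\mathcal L(\boldsymbol\theta_T)$ at width $n$, and let $\eta_n$ minimize $\mathcal R_n$ over $[0,B]$. On every graph and for every $n'\ge n$,*

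$$
\mathcal R_{n'}(\eta_n)\le\min_{\eta\in[0,B]}\mathcal R_{n'}(\eta)+4C/n .
$$

*Proof.* Theorem 3.1 gives $|\mathcal R_n-\mathcal R_{n'}|\le2C/n$ on $[0,B]$. Apply this at $\eta_n$ and at a minimizer of $\mathcal R_{n'}$. ∎

The next example shows that neither rate can be improved, and that the row sums matter.

**Proposition 3.4 (Sharpness).** *Take $L=2$, $T=0$, $\sigma(z)=(z^2-1)/\sqrt2$, orthonormal features and $\mathbf A^{(0)}=\mathbf A^{(1)}=\mathbf I$. Let $\mathbf A^{(2)}$ have one nonzero row $u$, all of whose entries equal $b$. Then*

$$
\operatorname{Var}\hat\Lambda^{(1)}_{vv}=\frac{14}n,\qquad
\mathbb E\hat\Lambda^{(2)}_{uu}=b^2N\Big(1+\frac{N+20}{n}\Big).
$$

*Proof.* For standard Gaussian $Z$, the first, second and fourth moments of $\sigma(Z)$ are $0$, $1$ and $15$. The vectors $\mathbf g^{(1)}_v$ are independent. Hence the entries $\hat\Lambda^{(1)}_{vv}$ are independent with mean $1$ and variance $14/n$, and $\mathbb E(\hat\Lambda^{(1)}_{vw})^2=1/n$ for $v\ne w$. Given the first layer, Wick's formula shows that $(\mathbf g^{(2)}_v)^\top\mathbf g^{(2)}_w$ has mean

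$$
(\hat\Lambda^{(1)}_{vw})^2+\tfrac12(\hat\Lambda^{(1)}_{vv}-1)(\hat\Lambda^{(1)}_{ww}-1).
$$

The expectation of this is $1+21/n$ if $v=w$ and $1/n$ otherwise. Sum over $v$ and $w$. ∎

For mean pooling, $b=1/N$, the bias is at least $1/n$ for every $N$. For $b=N^{-1/2}$, all the aggregation matrices have spectral norm one and the limit equals one, yet the bias exceeds $N/n$. Under a spectral norm bound alone, the width may therefore have to grow linearly with the graph.

**Kernel Limit.** ReLU is not smooth and needs a separate argument. Its homogeneity lets us drop all normalization when the aggregation weights are nonnegative.

**Theorem 3.5 (The graph NTK on graphs of any size).** *Let $\sigma$ be ReLU, and let $\mathbf A^{(1)},\dots,\mathbf A^{(L)}$ have nonnegative entries. The features and $\mathbf A^{(0)}$ are arbitrary.*

*(a) There is a constant $C_L$, depending only on $L$, such that at initialization, for all $u,v$,*

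$$
\|\hat\Theta_{uv}-\Theta_{uv}\|_{L^2}\le C_L\sqrt{\Theta_{uu}\Theta_{vv}/n}.
$$

*(b) Suppose that $\Theta_{vv}\le B$ for all $v$ and that $0\le\eta\le1/B$. Let $\boldsymbol\theta_k$ be gradient descent with step size $\eta$ on $\frac12\sum_v\pi_v(f_v-Y_v)^2$. Define kernel gradient descent by $\psi_0(u)=f_u(\boldsymbol\theta_0)$ and*

$$
\psi_{k+1}(u)=\psi_k(u)-\eta\sum_v\pi_v\Theta_{uv}\,(\psi_k(v)-Y_v).
$$

*Let $\varepsilon,\delta\in(0,1)$ and $n\ge C(L,B,\delta)\,(1+\eta T)^{26}\varepsilon^{-12}$. For each node $u$, with probability at least $1-\delta$, we have $|f_u(\boldsymbol\theta_k)-\psi_k(u)|\le\varepsilon$ for all $k\le T$.*

The rate in (a) is optimal. With one node, one hidden layer, a unit input and unit aggregation weights, $\hat\Theta_{uu}$ is an average of $n$ independent terms of variance $12$. We have not optimized the exponents in (b).

**Remark 3.6.** The width and the graph may grow together at any relative speed. Suppose that $Q_\infty$, or the normalized graph NTK, converges along a sequence of graphs. By Theorem 3.1 or Theorem 3.5(a), the finite-width quantity converges in $L^2$ to the same value, however slowly the width tends to infinity.

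## 4 THE FEATURE-LEARNING LIMIT

This section reduces Theorem 3.1 to four statements, which are proved in Appendix A.

### 4.1 Programs of Bounded Depth

We describe computations by trees and allow a weighted average over any number of terms to count as one step.

**Definition 4.1 (Program).** Let $\mathbf U$ be a standard Gaussian matrix with $n$ rows. Let $\mathbf V^{(1)},\mathbf V^{(2)},\dots$ be $n\times n$ matrices with $\mathcal N(0,1/n)$ entries. All these entries are independent. Put $\mathbf P=\mathbf 1\mathbf 1^\top/n$. A *program* is a finite rooted tree, not depending on $n$, that computes a vector in $\mathbb R^n$ at each vertex. A leaf computes $\mathbf 1$, or $\mathbf U\mathbf x$ for a fixed $\mathbf x$ with $\|\mathbf x\|\le1$. An inner vertex applies one of three operations to its children:

1. *Multiplication:* $\mathbf M\mathbf y$, where $\mathbf M$ is $\mathbf V^{(r)}$, $\mathbf V^{(r)\top}$ or $\mathbf P$.
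2. *Nonlinearity:* $\phi(\mathbf y^1,\dots,\mathbf y^k)$, applied coordinatewise, where $\phi$ is polynomially smooth.
3. *Aggregation:* $\sum_l\mu_l\mathbf y^l$, with any number of terms and fixed coefficients satisfying $\sum_l|\mu_l|\le1$.

We identify a program with the vector at its root. It has *type* $(D,\Phi)$ if its height is at most $D$ and its nonlinearities lie in the finite set $\Phi$.

The type places no bound on the number of vertices. When we build new programs from given ones, *bounded type* means a type determined by the given types and by $B$. An aggregation with $\sum_l|\mu_l|\le C$ takes two steps, the second being the nonlinearity $y\mapsto Cy$.

**Theorem 4.2 (Size-free Master Theorem).** *For every program $\mathbf y$ of type $(D,\Phi)$, the average $Q_n=\langle\mathbf y\rangle$ has a deterministic limit $Q_\infty$, and for $p\ge2$,*

$$
|\mathbb EQ_n-Q_\infty|\le\frac{C(D,\Phi)}n,\qquad\|Q_n-Q_\infty\|_{L^p}\le\frac{C(D,\Phi,p)}{\sqrt n}.
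$$

Theorem 3.1 follows from this and the next lemma.

**Lemma 4.3.** *Each $Q_n$ in Theorem 3.1 equals $\langle\mathbf y\rangle$ for a program whose type depends only on $L,T,B,\sigma,\ell$.*

Backpropagation applies $\mathbf A^{(h)\top}$, whose row sums need not be bounded. We avoid this matrix by expanding derivatives over the paths of the tree.

**Definition 4.4 (Pseudo-network of a site).** A *site* $\alpha$ is a multiplication vertex or a leaf $\mathbf U\mathbf x$. Write its value as $\mathbf M_\alpha\mathbf x^\alpha$. Follow the path from $\alpha$ to the root, and let $\mu_\alpha$ be the product of the aggregation coefficients on it. The *pseudo-network* $\mathbf J_\alpha$ is the ordered product of the following factors, taken over the vertices strictly above $\alpha$. A multiplication contributes its matrix. A nonlinearity entered through its $l$-th argument contributes the frozen gate $\operatorname{diag}(\partial_l\phi(\mathbf y^1,\dots,\mathbf y^k))$.

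**Lemma 4.5.** *When the matrices vary, the differential of a program $\mathbf y$ of type $(D,\Phi)$ is*

$$
d\mathbf y=\sum_\alpha\mu_\alpha\mathbf J_\alpha\,(d\mathbf M_\alpha)\,\mathbf x^\alpha,\qquad\text{with}\quad\sum_\alpha|\mu_\alpha|\le C(D,\Phi). \tag{3}
$$

*If $\mathbf z$ is a program, then $\mathbf J_\alpha\mathbf z$ and $\mathbf J_\alpha^\top\mathbf z$ are programs of bounded type.*

### 4.2 Halving the Width by Pruning

Let $\mathbf S$ be a symmetric $m\times m$ matrix with nonnegative entries and unit row sums. The *$\mathbf S$-evaluation* of a program runs it at width $m$, with independent entries $V^{(r)}_{ij}\sim\mathcal N(0,S_{ij})$ and with $\mathbf S$ in place of $\mathbf P$. Ordinary evaluation is the case $\mathbf S=\mathbf P$. Lemma 4.5 applies to every evaluation.

**Lemma 4.6.** *Let $\mathbf y$ have type $(D,\Phi)$, where leaves may also hold a fixed vector of signs. In every $\mathbf S$-evaluation, for $p\ge2$,*

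$$
\max_i\|y_i\|_{L^p}\le C,\qquad\|\langle\mathbf y\rangle-\mathbb E\langle\mathbf y\rangle\|_{L^p}\le C/\sqrt m,\qquad C=C(D,\Phi,p).
$$

Now let $m=2n$. Let $\boldsymbol\chi$ equal $1$ on the first $n$ coordinates and $-1$ on the others, and set

$$
\mathbf S_t=(\mathbf 1\mathbf 1^\top+t\boldsymbol\chi\boldsymbol\chi^\top)/m,\qquad t\in[0,1].
$$

At $t=0$ we have the dense program of width $2n$. At $t=1$ the weights between the two halves are pruned, and the remaining ones are rescaled by $\sqrt2$. The program then splits into two independent copies of width $n$.

**Proposition 4.7.** *Let $\mathbf y$ have type $(D,\Phi)$, and let $\mathcal E(t)=\mathbb E\langle\mathbf y\rangle$ in the $\mathbf S_t$-evaluation. Then $\mathcal E$ is continuous on $[0,1]$, and $|\mathcal E'(t)|\le C(D,\Phi)/n$ on $(0,1)$.*

The reason is that $d\mathbf S_t/dt$ has rank one. As a result, each leading term of $\mathcal E'(t)$ factors into two imbalances between the halves, one of which is read from a pseudo-network. Each imbalance has mean zero by symmetry, and so has size $n^{-1/2}$ by Lemma 4.6.

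*Proof of Theorem 4.2.* A fixed program is a tensor program with polynomially smooth nonlinearities. By the Master Theorem of Golikov and Yang (2022), every scalar of such a program converges to a deterministic limit, almost surely and in every $L^p$. In particular $\mathbb EQ_n\to Q_\infty$. Proposition 4.7 gives $|\mathbb EQ_n-\mathbb EQ_{2n}|=|\mathcal E(1)-\mathcal E(0)|\le C/n$. Summing over $n,2n,4n,\dots$ yields $|\mathbb EQ_n-Q_\infty|\le2C/n$. Lemma 4.6 with $\mathbf S=\mathbf P$ then gives the second bound. ∎

## 5 THE KERNEL LIMIT

We outline the proof of Theorem 3.5, which is given in full in Appendix B. ReLU features are nonnegative, so nonnegative aggregation cannot cancel them. This allows every node to be rescaled.

**Lemma 5.1.** *Delete the vectors $\bar{\mathbf g}^{(h)}_u$ with $\Lambda^{(h)}_{uu}=0$, which vanish for all parameters, and divide the others by $(\Lambda^{(h)}_{uu})^{1/2}$. The result is a network of the same form. It has $\Lambda^{(h)}_{uu}=1$, and its matrices $\mathbf A^{(1)},\dots,\mathbf A^{(L)}$ are nonnegative with row sums at most $\sqrt\pi$.*

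We call this network *normalized*. The correlation between the gates at two nodes depends on the angle between their features. An error of $n^{-1/2}$ in an inner product only bounds the error in a small angle by $n^{-1/4}$, and aggregation can make angles arbitrarily small. We therefore control the angles directly, together with the bias.

Let $\vartheta^{(h)}_{uv}=\arccos\Lambda^{(h)}_{uv}$. Let $\hat\vartheta^{(h)}_{uv}$ be the angle between $\bar{\mathbf g}^{(h)}_u$ and $\bar{\mathbf g}^{(h)}_v$, defined to be $\pi$ if either vector vanishes.

**Proposition 5.2.** *In a normalized network at initialization, for all $h,u,v$ and $p\ge2$,*

$$
\|\hat\Lambda^{(h)}_{uv}-\Lambda^{(h)}_{uv}\|_{L^p}\le\frac{C_{L,p}}{\sqrt n},\qquad
|\mathbb E\hat\Lambda^{(h)}_{uv}-\Lambda^{(h)}_{uv}|\le\frac{C_L}n,\qquad
\|\hat\vartheta^{(h)}_{uv}-\vartheta^{(h)}_{uv}\|_{L^2}\le\frac{C_L}{\sqrt n}.
$$

Each bound concerns one pair of nodes and passes through aggregation by Minkowski's inequality, so no union bound over the graph is taken. Part (a) of the theorem follows from a forward recursion for traces of Jacobians. Part (b) also needs the gradients to be stable near initialization.

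**Proposition 5.3.** *In a normalized network, for $1\le R\le\sqrt n$ and $p\ge2$,*

$$
\Big\|\sup_{\|\boldsymbol\theta-\boldsymbol\theta_0\|\le R}\|\nabla f_u(\boldsymbol\theta)-\nabla f_u(\boldsymbol\theta_0)\|\Big\|_{L^p}\le C_{L,p}\,(R^2/n)^{1/12}.
$$

## 6 DISCUSSION AND FUTURE WORK

We have shown that both infinite-width limits of a graph neural network are reached at a width independent of the graph. For smooth networks, the same weight matrix may be reused in parallel any number of times, provided the results are combined with bounded total weight.

The results have several limitations. The constants are not explicit, and those produced by the proofs grow rapidly with $L$ and, in Theorem 3.1, with $T$. Theorem 3.1 does not cover ReLU, Adam or uncapped attention logits. Our bounds hold at each node, and hence on average over the nodes, but we do not bound the maximum over an arbitrarily large graph. It would be valuable to obtain polynomial dependence on the training time in the feature-learning regime.

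# Supplementary Materials

Both appendices use the Gaussian Poincaré inequality in $L^p$ (Pisier, 1986). If $\boldsymbol\xi$ is a standard Gaussian vector of any dimension, $H$ is integrable and locally Lipschitz, and $p\ge2$, then

$$
\|H(\boldsymbol\xi)-\mathbb EH(\boldsymbol\xi)\|_{L^p}\le C\sqrt p\;\big\|\,\|\nabla H(\boldsymbol\xi)\|\,\big\|_{L^p}, \tag{4}
$$

where $C$ is an absolute constant.

## A FEATURE-LEARNING ANALYSIS (Proof of Theorem 3.1)

At a fixed width, a program is a polynomially smooth function of its matrices. This justifies every integration by parts and every differentiation under an expectation below.

### A.1 Proof of Lemma 4.5: The Path Expansion

The identity in (3) is the chain rule on the tree. Let $k\ge1$ bound the number of arguments of the functions in $\Phi$, and consider the total mass $\sum_\alpha|\mu_\alpha|$ of a subtree. It is at most $1$ at a leaf. A multiplication adds $1$ to it. At a nonlinearity it is at most $k$ times the largest mass of a child, and at an aggregation it is at most that largest mass. By induction it is at most $(k+1)^D$.

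Both $\mathbf J_\alpha$ and its transpose are products of at most $D$ factors. Applying a matrix factor is a multiplication. Applying a gate is the nonlinearity $(z,y^1,\dots,y^k)\mapsto z\,\partial_l\phi(y^1,\dots,y^k)$, and there are finitely many of these. ∎

We record a consequence. At width $m$, for any one matrix $\mathbf V=\mathbf V^{(r)}$,

$$
\nabla_{\mathbf V}\langle\mathbf y\rangle=\frac1m\sum_\alpha\mu_\alpha\mathbf b^\alpha(\mathbf c^\alpha)^\top,\qquad
\nabla_{\mathbf U}\langle\mathbf y\rangle=\frac1m\sum_\alpha\mu_\alpha\mathbf b^\alpha(\mathbf x^\alpha)^\top. \tag{5}
$$

Each sum runs over the sites that use the matrix in question. In the first sum, $(\mathbf b^\alpha,\mathbf c^\alpha)$ is $(\mathbf J_\alpha^\top\mathbf 1,\mathbf x^\alpha)$ if $\mathbf M_\alpha=\mathbf V$, and $(\mathbf x^\alpha,\mathbf J_\alpha^\top\mathbf 1)$ if $\mathbf M_\alpha=\mathbf V^\top$. In the second, $\mathbf b^\alpha=\mathbf J_\alpha^\top\mathbf 1$, and $\mathbf x^\alpha$ is deterministic with norm at most one. All the $\mathbf b^\alpha$ and $\mathbf c^\alpha$ are programs of bounded type.

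### A.2 Proof of Lemma 4.6: Moments and Concentration

For a list $E$ of entries of the matrices $\mathbf V^{(r)}$, with repetitions allowed, let $\partial_E$ be the corresponding partial derivative. We prove by induction on the height $D$ that, for all $E$ and $p$,

$$
\max_i\|\partial_Ey_i\|_{L^p}\le C(D,\Phi,|E|,p). \tag{6}
$$

The coordinates of a leaf are signs, or Gaussians of variance at most one, and their derivatives vanish. Aggregation and multiplication by $\mathbf S$ preserve (6) by Minkowski's inequality, whatever the number of terms. A nonlinearity preserves it by the chain rule, polynomial growth and Hölder's inequality.

It remains to treat $\mathbf y=\mathbf V\mathbf x$. The transpose is handled in the same way, since $\mathbf S$ is symmetric. Put $X_j=\partial_Ex_j$. By the product rule, $\partial_Ey_i$ equals $\sum_jV_{ij}X_j$ plus at most $|E|$ derivatives of single coordinates of $\mathbf x$. The latter are bounded by the induction hypothesis. For even $p$,

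$$
\mathbb E\Big(\sum_jV_{ij}X_j\Big)^p=\sum_{j_1,\dots,j_p}\mathbb E\big[V_{ij_1}\cdots V_{ij_p}\,X_{j_1}\cdots X_{j_p}\big].
$$

Remove the factors $V_{ij_1},\dots,V_{ij_p}$ by Gaussian integration by parts. This gives a sum over the partitions of $[p]$ into pairs and singletons. A pair $\{a,b\}$ contributes the factor $S_{ij_a}\mathbb I(j_a=j_b)$. A singleton $\{a\}$ contributes the factor $S_{ij_a}$ and applies $\partial/\partial V_{ij_a}$ to $X_{j_1}\cdots X_{j_p}$.

The expectation of this differentiated product is bounded uniformly in the indices, by the product rule, Hölder's inequality and the induction hypothesis for orders up to $|E|+p$. Each block of the partition has one free index $j$, and $\sum_jS_{ij}=1$. The number of partitions depends only on $p$. This proves (6), and the case of empty $E$ is the first claim.

For the second claim, write $V_{ij}=\sqrt{S_{ij}}\,\xi_{ij}$ with standard Gaussian $\xi_{ij}$, and apply (4) to these variables and $\mathbf U$. By (5), the norm of the gradient is at most $\sum_\alpha|\mu_\alpha|Z_\alpha$, where

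$$
Z_\alpha^2=\frac1{m^2}\sum_{i,j}S_{ij}(b^\alpha_i)^2(c^\alpha_j)^2\qquad\text{or}\qquad Z_\alpha^2=\frac1{m^2}\sum_i(b^\alpha_i)^2,
$$

according to whether the site uses some $\mathbf V^{(r)}$ or $\mathbf U$. Since $\sum_{i,j}S_{ij}=m$, the first claim gives $\|Z_\alpha^2\|_{L^{p/2}}\le C/m$. Minkowski's inequality and the bound on $\sum_\alpha|\mu_\alpha|$ finish the proof. ∎

### A.3 Proof of Proposition 4.7: Restoring the Pruned Weights

**Imbalances are small.** Let $\mathbf z$ be a program of bounded type with no sign leaves, and let $\boldsymbol\Pi$ be the permutation matrix that exchanges the two halves. The substitution $\mathbf V^{(r)}\mapsto\boldsymbol\Pi\mathbf V^{(r)}\boldsymbol\Pi^\top$, $\mathbf U\mapsto\boldsymbol\Pi\mathbf U$ preserves the law of the matrices. Since $\boldsymbol\Pi$ commutes with $\mathbf S_t$, this substitution sends $\mathbf z$ to $\boldsymbol\Pi\mathbf z$, and so changes the sign of $\langle\boldsymbol\chi\odot\mathbf z\rangle$. That average therefore has mean zero. Lemma 4.6 gives

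$$
\|\langle\boldsymbol\chi\odot\mathbf z\rangle\|_{L^2}\le C/\sqrt m. \tag{7}
$$

**Differentiating in $t$.** Continuity of $\mathcal E$ follows from the representation $V_{ij}=\sqrt{(\mathbf S_t)_{ij}}\,\xi_{ij}$ and dominated convergence. The parameter $t$ enters through the multiplications by $\mathbf S_t$ and through the variances. For $Q=\langle\mathbf y\rangle$ and $0<t<1$, Gaussian integration by parts gives

$$
\mathcal E'(t)=\mathbb E\,\partial_tQ+\frac1{2m}\sum_r\sum_{i,j}\chi_i\chi_j\,\mathbb E\frac{\partial^2Q}{\partial(V^{(r)}_{ij})^2}, \tag{8}
$$

where $\partial_t$ holds the random matrices fixed. By (3),

$$
\partial_tQ=\sum_{\alpha:\,\mathbf M_\alpha=\mathbf S_t}\mu_\alpha\,\langle\boldsymbol\chi\odot\mathbf J_\alpha^\top\mathbf 1\rangle\,\langle\boldsymbol\chi\odot\mathbf x^\alpha\rangle .
$$

Cauchy–Schwarz and (7) bound its expectation by $C/m$ in absolute value.

**The second-order term.** By (5), the remaining term of (8) is $\frac12\sum_\alpha\mu_\alpha\mathbb E[I_\alpha+I'_\alpha]$, summed over the sites that use some $\mathbf V^{(r)}$. For one such site, write $\mathbf V$ for that matrix, $\partial_{ij}=\partial/\partial V_{ij}$, $\mathbf b=\mathbf b^\alpha$ and $\mathbf c=\mathbf c^\alpha$. Then

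$$
I_\alpha=\frac1{m^2}\sum_{i,j}\chi_i\chi_j\,c_j\,\partial_{ij}b_i,\qquad
I'_\alpha=\frac1{m^2}\sum_{i,j}\chi_i\chi_j\,b_i\,\partial_{ij}c_j .
$$

The second expression has the same form as the first after exchanging $\mathbf b$ with $\mathbf c$ and $\mathbf V$ with $\mathbf V^\top$. It therefore suffices to prove $|\mathbb EI_\alpha|\le C/m$.

Apply (3) to the program $\mathbf b$, whose sites we denote by $\beta$:

$$
\partial_{ij}b_i=\sum_{\beta:\,\mathbf M_\beta=\mathbf V}\mu_\beta(\mathbf J_\beta)_{ii}\,x^\beta_j+\sum_{\beta:\,\mathbf M_\beta=\mathbf V^\top}\mu_\beta(\mathbf J_\beta)_{ij}\,x^\beta_i .
$$

Substituting this gives

$$
I_\alpha=\sum_{\beta:\,\mathbf M_\beta=\mathbf V}\mu_\beta\,\tau_\beta\,\langle\boldsymbol\chi\odot\mathbf c\odot\mathbf x^\beta\rangle
+\frac1m\sum_{\beta:\,\mathbf M_\beta=\mathbf V^\top}\mu_\beta\,\big\langle\boldsymbol\chi\odot\mathbf x^\beta\odot\mathbf J_\beta(\boldsymbol\chi\odot\mathbf c)\big\rangle,
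$$

where $\tau_\beta=m^{-1}\sum_i\chi_i(\mathbf J_\beta)_{ii}$. Each average in the second sum has bounded expectation by Lemmas 4.5 and 4.6. That sum therefore contributes $O(1/m)$.

To bound the masked trace $\tau_\beta$, append a fresh column $\boldsymbol\omega$ to $\mathbf U$ and feed it to the pseudo-network. Since $\mathbf J_\beta$ does not depend on $\boldsymbol\omega$,

$$
\tau_\beta=\mathbb E_{\boldsymbol\omega}\big\langle\boldsymbol\chi\odot(\boldsymbol\omega\odot\mathbf J_\beta\boldsymbol\omega)\big\rangle .
$$

The vector $\boldsymbol\omega\odot\mathbf J_\beta\boldsymbol\omega$ is a program of bounded type with no sign leaves. Jensen's inequality and (7) give $\|\tau_\beta\|_{L^2}\le C/\sqrt m$. The other factor, $\langle\boldsymbol\chi\odot\mathbf c\odot\mathbf x^\beta\rangle$, obeys the same bound by (7). By Cauchy–Schwarz and $\sum_\beta|\mu_\beta|\le C$, the first sum also contributes $O(1/m)$. Summing over $\alpha$ completes the proof. ∎

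### A.4 Proof of Lemma 4.3: Training Is a Program

**The forward pass.** Set $\mathbf U=[\mathbf W^{(1)},\mathbf a]$, and $\mathbf V^{(h)}=\mathbf W^{(h)}/\sqrt n$ for $h\ge2$. The vectors $\mathbf W^{(1)}\mathbf x_v$ and $\mathbf a$ are leaves, and $\mathbf z^{(1)}_u$ is an aggregation of leaves. For $h\ge1$ put $\mathbf y^{(h)}_u=\sqrt n\,\bar{\mathbf g}^{(h)}_u$. Then

$$
\mathbf y^{(h)}_u=\sum_vA^{(h)}_{uv}\sigma(\mathbf z^{(h)}_v),\qquad
\mathbf z^{(h+1)}_u=\mathbf V^{(h+1)}\mathbf y^{(h)}_u,\qquad
F_u\mathbf 1=\mathbf P(\mathbf a\odot\mathbf y^{(L)}_u).
$$

Also, $\mathcal L\mathbf 1=\sum_u\pi_u\ell(F_u\mathbf 1,Y_u\mathbf 1)$ and $\hat\Lambda^{(h)}_{uv}=\langle\mathbf y^{(h)}_u\odot\mathbf y^{(h)}_v\rangle$, while $\hat\Lambda^{(0)}_{uv}$ is a bounded constant. All these programs have a type determined by $L,B,\sigma,\ell$.

**The tangent kernel.** In these variables,

$$
\hat\Theta_{uv}=\sum_h\operatorname{Tr}\big[(\nabla_{\mathbf V^{(h)}}F_u)^\top\nabla_{\mathbf V^{(h)}}F_v\big]+n\operatorname{Tr}\big[(\nabla_{\mathbf U}F_u)^\top\nabla_{\mathbf U}F_v\big].
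$$

By (5), this is a combination of terms $\langle\mathbf b\odot\mathbf b'\rangle\langle\mathbf c\odot\mathbf c'\rangle$ and $\langle\mathbf b\odot\mathbf b'\rangle$, with coefficients of bounded total mass. A product of two averages $\langle\mathbf y\rangle\langle\mathbf y'\rangle$ equals $\langle\mathbf P\mathbf y\odot\mathbf y'\rangle$. Hence $\hat\Theta_{uv}$ is the average of a program of bounded type.

**A gradient step.** The update (1) is the map $\mathcal G$ given by

$$
\mathbf V_+=\mathbf V-\eta\nabla_{\mathbf V}\mathcal L\quad\text{for each }\mathbf V=\mathbf V^{(h)},\qquad
\mathbf U_+=\mathbf U-\eta n\nabla_{\mathbf U}\mathcal L .
$$

Applying (5) to $\mathcal L$ gives

$$
\mathbf V_+\mathbf y=\mathbf V\mathbf y-\eta\sum_\alpha\mu_\alpha\,\mathbf b^\alpha\odot\mathbf P(\mathbf c^\alpha\odot\mathbf y),\qquad
\mathbf U_+\mathbf x=\mathbf U\mathbf x-\eta\sum_\alpha\mu_\alpha(\mathbf x^\top\mathbf x^\alpha)\,\mathbf b^\alpha .
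$$

The formula for $\mathbf V_+^\top\mathbf y$ exchanges $\mathbf b^\alpha$ and $\mathbf c^\alpha$. Substitute these expressions at the sites of any program $\mathbf z$, working up from the leaves. This shows that $\mathbf z\circ\mathcal G$ is a program of bounded type in the old parameters. Repeating the substitution $T$ times proves the lemma. ∎

### A.5 Proof of Remark 3.2: Other Layers

The treatment of the tangent kernel and of the gradient step in Appendix A.4 uses only that the forward pass is a program of bounded type. It is therefore enough to express each additional layer as one.

A residual connection is an aggregation. A convolution with a bounded number of taps is a bounded sum $\sum_r\mathbf V^{(r)}\mathbf y_{u+r}$. Layer normalization with a fixed $\varepsilon_0>0$ is $\mathbf z\odot\phi(\mathbf P(\mathbf z\odot\mathbf z))$. Here $\mathbf z=\mathbf y-\mathbf P\mathbf y$, and $\phi$ is a polynomially smooth extension of $(s+\varepsilon_0)^{-1/2}$ from $[0,\infty)$.

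For attention, let $\mathbf A$ be any row-stochastic matrix, for example the one that averages over the current and all earlier tokens. The logits in μP scaling are given by $s_{uv}\mathbf 1=\mathbf P(\mathbf V^{(r)}\mathbf y_u\odot\mathbf V^{(r')}\mathbf y_v)$. Put $e(s)=\exp(B\tanh(s/B))$. Softmax attention with capped logits is

$$
\frac{\sum_vA_{uv}\,e(s_{uv})\,\mathbf y_v}{\sum_vA_{uv}\,e(s_{uv})}.
$$

The function $e$ is polynomially smooth, and both sums are aggregations. The denominator is at least $e^{-B}$ for all parameter values. The reciprocal can therefore be replaced by a polynomially smooth function that agrees with it on $[e^{-B},\infty)$. None of these types depends on $N$. ∎

## B KERNEL ANALYSIS (Proof of Theorem 3.5)

Unless stated otherwise, constants depend only on $L$. We write $X=O_*(s)$ if $\|X\|_{L^p}\le C_{L,p}\,s$ for every $p$, and $X=O_2(s)$ if this holds for $p=2$. Both bounds are preserved by linear combinations of bounded total mass. Bounds of the first kind multiply, by Hölder's inequality.

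For standard Gaussians $Z,Z'$ with correlation $\rho=\cos\vartheta$, we have (Cho and Saul, 2009)

$$
\mathbb E\,\sigma(Z)\sigma(Z')=\kappa(\rho):=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad
\mathbb E\,\dot\sigma(Z)\dot\sigma(Z')=\kappa'(\rho)=1-\frac\vartheta\pi .
$$

Both functions take values in $[0,1]$, and $\kappa'$ is increasing.

### B.1 Proof of Lemma 5.1: Normalization

Let $r^{(h)}_u=(\Lambda^{(h)}_{uu})^{1/2}$. The $L^2$ norm of a random variable is at least its mean, so (2) gives

$$
r^{(h)}_u\ge\sum_vA^{(h)}_{uv}\,\mathbb E\sigma(\zeta_v)=\frac1{\sqrt\pi}\sum_vA^{(h)}_{uv}\,r^{(h-1)}_v .
$$

By induction on $h$, if $r^{(h)}_u=0$ then $\bar{\mathbf g}^{(h)}_u$ vanishes for all parameters. By homogeneity, the remaining vectors $\bar{\mathbf g}^{(h)}_u/r^{(h)}_u$ obey the network recursion with weights $A^{(h)}_{uv}r^{(h-1)}_v/r^{(h)}_u$. The display bounds their row sums by $\sqrt\pi$. ∎

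Normalization divides $f_u$ by $r^{(L)}_u$, and it divides $\hat\Theta_{uv}$ and $\Theta_{uv}$ by $r^{(L)}_ur^{(L)}_v$. The last term of (2) is positive semidefinite, so $(r^{(L)}_u)^2\le\Theta_{uu}$. It thus suffices to prove part (a) for normalized networks, with error $O_2(n^{-1/2})$. The network is normalized in Appendices B.2–B.4.

### B.2 Proof of Proposition 5.2: Features and Angles

All three errors vanish at $h=0$. For $h\ge1$ and nodes $v,w$, abbreviate

$$
a=\hat\Lambda^{(h-1)}_{vv},\quad b=\hat\Lambda^{(h-1)}_{ww},\quad c=\hat\Lambda^{(h-1)}_{vw},\quad s=\sqrt{ab},\quad\rho=\Lambda^{(h-1)}_{vw}.
$$

Given the earlier layers, $(\mathbf g^{(h)}_v)^\top\mathbf g^{(h)}_w$ is an average of $n$ independent terms. Each has mean $s\kappa(c/s)$, read as zero when $s=0$, and $L^p$ norm at most $C_ps$. Since $\kappa'$ is monotone,

$$
s\kappa(c/s)=s\kappa(\rho)+\kappa'(\rho)(c-s\rho)+\mathrm{Rem},\qquad
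|\mathrm{Rem}|\le|c-s\rho|\,\frac{|\hat\vartheta^{(h-1)}_{vw}-\vartheta^{(h-1)}_{vw}|}{\pi}. \tag{9}
$$

**Fluctuations.** Assume the first bound at layer $h-1$. Since $s$ lies between $a$ and $b$, both $s-1$ and $c-s\rho$ are $O_*(n^{-1/2})$. The fraction in (9) is at most one, so the conditional mean is $\kappa(\rho)+O_*(n^{-1/2})$. By the Marcinkiewicz–Zygmund inequality, the average differs from its conditional mean by $O_*(n^{-1/2})$. Summing with the weights $A^{(h)}_{uv}A^{(h)}_{u'w}$ proves the first bound at layer $h$, and hence at every layer.

**Jacobians.** Let $\mathbf G^{(h)}_u$ be the Jacobian of $\bar{\mathbf g}^{(h)}_u$ with respect to $(\mathbf W^{(1)},\dots,\mathbf W^{(h)})$, with $\mathbf G^{(0)}_u=\mathbf 0$. The chain rule gives

$$
\|\mathbf G^{(h)}_u\|\le\sqrt{2/n}\sum_vA^{(h)}_{uv}\Big(\|\mathbf W^{(h)}\|\,\|\mathbf G^{(h-1)}_v\|+\|\bar{\mathbf g}^{(h-1)}_v\|\Big).
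$$

We have $\|\mathbf W^{(h)}\|=O_*(\sqrt n)$ for $h\ge2$, while $\|\mathbf W^{(1)}\|$ is multiplied by zero. The first bound gives $\|\bar{\mathbf g}^{(h)}_v\|=O_*(1)$. Therefore

$$
\|\mathbf G^{(h)}_u\|=O_*(n^{-1/2}). \tag{10}
$$

**Bias.** We prove the other two bounds by a joint induction, so assume both at layer $h-1$. We have $s=\frac12(a+b)-\frac12(\sqrt a-\sqrt b)^2$ and $|\sqrt a-\sqrt b|\le|a-1|+|b-1|$. Hence $\mathbb Es=1+O(1/n)$ and $\mathbb E(c-s\rho)=O(1/n)$. Cauchy–Schwarz and the angle bound give $\mathbb E|\mathrm{Rem}|=O(1/n)$. Taking expectations in (9) and aggregating proves the bias bound at layer $h$.

**Angles.** Let $X=\|\bar{\mathbf g}^{(h)}_u-\bar{\mathbf g}^{(h)}_v\|$ and $X_0=(2-2\Lambda^{(h)}_{uv})^{1/2}$. The bias bound gives $\mathbb EX^2=X_0^2+O(1/n)$, and (4) and (10) give $\operatorname{Var}X=O(1/n)$. Thus

$$
|\mathbb EX-X_0|^2\le|(\mathbb EX)^2-X_0^2|=O(1/n),
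$$

and $X-X_0=O_2(n^{-1/2})$.

By Chebyshev's inequality, one of the two vectors vanishes with probability $O(1/n)$. This event contributes $O_2(n^{-1/2})$ to the angle error. Off this event, scaling both vectors to unit length changes their distance by $O_*(n^{-1/2})$. The resulting distance is $2\sin(\hat\vartheta^{(h)}_{uv}/2)$, while $X_0=2\sin(\vartheta^{(h)}_{uv}/2)$. The features are nonnegative, so both angles lie in $[0,\pi/2]$, where $\vartheta\mapsto2\sin(\vartheta/2)$ has a Lipschitz inverse. This proves the angle bound at layer $h$. ∎

### B.3 Proof of Theorem 3.5(a): The Tangent Kernel

Define

$$
\mathbf B^{(h)}_{vw}=\mathbf G^{(h)}_v\mathbf G^{(h)\top}_w,\qquad
\hat\Theta^{(h)}_{vw}=\hat\Lambda^{(h)}_{vw}+\operatorname{Tr}\mathbf B^{(h)}_{vw}.
$$

By (10), $\|\mathbf B^{(h)}_{vw}\|_F\le\sqrt n\,\|\mathbf G^{(h)}_v\|\|\mathbf G^{(h)}_w\|=O_*(n^{-1/2})$. A Gaussian quadratic form with matrix $\mathbf B$ has variance at most $2\|\mathbf B\|_F^2$. So for a standard Gaussian vector $\boldsymbol\xi$ independent of the first $h$ layers,

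$$
\hat\Lambda^{(h)}_{vw}+\boldsymbol\xi^\top\mathbf B^{(h)}_{vw}\boldsymbol\xi=\hat\Theta^{(h)}_{vw}+O_2(n^{-1/2}). \tag{11}
$$

We show by induction that $\hat\Theta^{(h)}_{vw}=\Theta^{(h)}_{vw}+O_2(n^{-1/2})$. This is exact at $h=0$. Let $\mathbf w_i$ be the rows of $\mathbf W^{(h)}$. The chain rule gives

$$
\operatorname{Tr}\mathbf B^{(h)}_{uu'}=\sum_{v,w}A^{(h)}_{uv}A^{(h)}_{u'w}\;\frac1n\sum_{i=1}^n\dot\sigma(z^{(h)}_{v,i})\dot\sigma(z^{(h)}_{w,i})\Big(\hat\Lambda^{(h-1)}_{vw}+\mathbf w_i^\top\mathbf B^{(h-1)}_{vw}\mathbf w_i\Big).
$$

The product of the two gates lies in $[0,2]$. By (11) and the induction hypothesis, we may therefore replace the last bracket by the bounded constant $\Theta^{(h-1)}_{vw}$, at a cost of $O_2(n^{-1/2})$.

Given the earlier layers, the gate products are independent over $i$, with mean $1-\hat\vartheta^{(h-1)}_{vw}/\pi$. By Proposition 5.2, their average is $1-\vartheta^{(h-1)}_{vw}/\pi+O_2(n^{-1/2})$. Adding $\hat\Lambda^{(h)}_{uu'}$ and comparing with (2) completes the induction.

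Finally, $\hat\Theta_{uv}=\hat\Lambda^{(L)}_{uv}+\mathbf a^\top\mathbf B^{(L)}_{uv}\mathbf a$. One more application of (11) proves (a). ∎

### B.4 Proof of Proposition 5.3: Stability of the Gradients

We count sign changes as in Allen-Zhu et al. (2019), along one path of nodes at a time. A prime marks a quantity evaluated at $\boldsymbol\theta$. Every bound on primed quantities refers to the supremum over the ball.

The norms of $\mathbf a'$ and of $\mathbf W'^{(h)}$ for $h\ge2$ are $O_*(\sqrt n)$. Induction over the layers gives

$$
\|\mathbf z'^{(h)}_v-\mathbf z^{(h)}_v\|=O_*(R),\qquad\|\bar{\mathbf g}'^{(h)}_v-\bar{\mathbf g}^{(h)}_v\|=O_*(R/\sqrt n).
$$

Put $\lambda=(R^2/n)^{1/3}$, so that $n^{-1/3}\le\lambda\le1$. A gate can change only if its preactivation starts in $[-\lambda,\lambda]$ or moves by at least $\lambda$. The fraction of coordinates of the second kind is $O_*(R^2/(n\lambda^2))=O_*(\lambda)$.

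For the first kind, condition on the earlier layers. The coordinates of $\mathbf z^{(h)}_v$ are then independent $\mathcal N(0,\hat\Lambda^{(h-1)}_{vv})$ variables. Each lies in $[-\lambda,\lambda]$ with probability at most $2\lambda+2|\hat\Lambda^{(h-1)}_{vv}-1|$, as one sees by treating variances above and below $1/2$ separately. The empirical fraction differs from this probability by $O_*(n^{-1/2})$. So at each node and layer, the fraction of gates that change is $O_*(\lambda)$.

For a sequence of nodes $v_L,\dots,v_h$, define

$$
\mathbf q^{(L)}=\mathbf a,\qquad
\mathbf b^{(k)}=n^{-1/2}\,\dot\sigma(\mathbf z^{(k)}_{v_k})\odot\mathbf q^{(k)},\qquad
\mathbf q^{(k-1)}=\mathbf W^{(k)\top}\mathbf b^{(k)}\quad(k>h).
$$

Then

$$
\nabla_{\mathbf W^{(h)}}f_u=\sum_{v_L,\dots,v_h}A^{(L)}_{uv_L}A^{(L-1)}_{v_Lv_{L-1}}\cdots A^{(h)}_{v_{h+1}v_h}\;\mathbf b^{(h)}(\bar{\mathbf g}^{(h-1)}_{v_h})^\top,
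$$

and the coefficients have total mass at most $\pi^{L/2}$.

The vector $\mathbf q^{(k)}$ is the image of $\mathbf a$ under a matrix that depends only on the hidden weights and has norm $O_*(1)$. Given those weights, each of its coordinates is a centered Gaussian with variance $O_*(1)$. Hence $n^{-1}\sum_i(q^{(k)}_i)^4=O_*(1)$. Cauchy–Schwarz over the changed gates now gives

$$
\|\mathbf b'^{(k)}-\mathbf b^{(k)}\|\le O_*(\lambda^{1/4})+O_*(R/\sqrt n)+O_*(1)\,\|\mathbf b'^{(k+1)}-\mathbf b^{(k+1)}\|,
$$

where the last term is absent for $k=L$. Since $R/\sqrt n\le\lambda^{1/4}$, all these differences are $O_*(\lambda^{1/4})$. Summing over the sequences of nodes bounds the change in each $\nabla_{\mathbf W^{(h)}}f_u$. The remaining block, $\nabla_{\mathbf a}f_u=\bar{\mathbf g}^{(L)}_u$, changes by $O_*(R/\sqrt n)$. ∎

### B.5 Proof of Theorem 3.5(b): Training

We return to the original network. Its scale factors satisfy $r^{(L)}_v\le\sqrt B$, so the preceding bounds apply to its outputs with constants that also depend on $B$.

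Fix $1\le R\le\sqrt n$ and put $\nu=(R^2/n)^{1/12}$. Let $e_v=O_*(\nu)$ be the supremum in Proposition 5.3. Let $\gamma_v=\|\nabla f_v(\boldsymbol\theta_0)\|$, which is $O_*(1)$ by (10), and set

$$
\Delta_{vw}=|\hat\Theta_{vw}-\Theta_{vw}|+e_v\gamma_w+e_w\gamma_v+e_ve_w=O_2(\nu).
$$

Also $f_v(\boldsymbol\theta_0)=O_*(1)$, since it is conditionally Gaussian with variance $\hat\Lambda^{(L)}_{vv}$. Write $\|\cdot\|_\pi$ for the norm of $L^2(\boldsymbol\pi)$. By Markov's inequality, there is $K=K(L,B,\delta)\ge1$, not depending on $R$, such that with probability at least $1-\delta$,

$$
\|f(\boldsymbol\theta_0)-Y\|_\pi\le K,\quad\|\gamma+e\|_\pi\le K,\quad
\sum_{v,w}\pi_v\pi_w\Delta_{vw}^2\le K^2\nu^2,\quad\sum_w\pi_w\Delta_{uw}^2\le K^2\nu^2 .
$$

Take $\tau=1+\eta T$ and $R=2K^2\tau$. With a suitable constant, the assumption on the width gives $2K^2(B+1)\tau^2\nu\le\varepsilon$, and in particular $R\le\sqrt n$. We work on the event above.

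Let $\varrho_k=f(\boldsymbol\theta_k)-Y$ and $d_k=f(\boldsymbol\theta_k)-\psi_k$. The chain rule holds almost everywhere on the segment from $\boldsymbol\theta_k$ to $\boldsymbol\theta_{k+1}$, because a Lipschitz function has zero derivative almost everywhere on its zero set. Integrating along this segment gives

$$
d_{k+1}(v)=d_k(v)-\eta\sum_w\pi_w\Theta_{vw}d_k(w)-\eta\sum_w\pi_w\big(H_k(v,w)-\Theta_{vw}\big)\varrho_k(w). \tag{12}
$$

Here $H_k(v,w)$ is the inner product of $\nabla f_w(\boldsymbol\theta_k)$ with the average of $\nabla f_v$ over the segment. If the segment lies in the ball of radius $R$, then $|H_k(v,w)-\Theta_{vw}|\le\Delta_{vw}$.

The operator on $L^2(\boldsymbol\pi)$ with kernel $\Theta$ is positive semidefinite and has trace at most $B$. Since $\eta\le1/B$, a step of kernel gradient descent does not increase the norm of the residual. In particular, $\|\psi_k-Y\|_\pi\le K$ for all $k$.

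We claim that for $k\le T$,

$$
\|\boldsymbol\theta_k-\boldsymbol\theta_0\|\le2K^2\eta k,\qquad\|d_k\|_\pi\le2K^2\nu\eta k .
$$

This holds at $k=0$. If it holds at some $k<T$, then $\|d_k\|_\pi\le\varepsilon\le K$, so $\|\varrho_k\|_\pi\le2K$. The next step has length at most $\eta\|\varrho_k\|_\pi\|\gamma+e\|_\pi\le2K^2\eta$, and so it stays in the ball. Equation (12) then gives $\|d_{k+1}\|_\pi\le\|d_k\|_\pi+2K^2\nu\eta$, which proves the claim.

Finally, sum (12) at $v=u$ and use $|\Theta_{uw}|\le B$. For every $k\le T$,

$$
|d_k(u)|\le\tau\big(2BK^2\tau\nu+2K^2\nu\big)\le\varepsilon .
$$

This completes the proof. ∎
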